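# Is a Variance All That Pairs Can Tell? Sharp Conditions for Recovering the Full Epistemic Distribution in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model that is calibrated on pairs of measurements is known to report the variance of the true conditional mean over the inputs it cannot tell apart. We show that, for a large nonparametric class of models, the same hypothesis determines the entire distribution of the true conditional laws. It suffices that the model output a shared location plus independent noise, with a sub-Gaussian location and a noise having all exponential moments. No structure is assumed of the data. This goes beyond the recent Gaussian rigidity theorem of Zheng and Zhou. The conditions are sharp. Location tails of order $e^{-K(r)}$, with $K$ convex, suffice exactly when $\int^\infty K(r)r^{-3}\,dr=\infty$. For noise proportional to $e^{-|y|^\alpha}$, the tail condition can be dropped exactly when $\alpha$ is an even integer.

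## 1. Introduction

A regression model can miss its target because the measurement is noisy, or because it gives the same answer to inputs that behave differently. The first effect is *aleatoric* and the second is *epistemic*. Only the second can be removed by a better model, so it is useful to know both its typical size and how often it is large.

One measurement per input does not separate the two effects, but two do. Building on the classification method of Johnson et al. (2024), Foglia et al. (2025, Thm. 2.5) proved that a model calibrated on two independent measurements $Y_1,Y_2$ satisfies

$$\operatorname{cov}_\theta(x)=\mathbb V\big[\mu(X)\mid[x]\big]. \tag{1}$$

Here $\operatorname{cov}_\theta$ is the predicted covariance, $\mu(X)=\mathbb E[Y\mid X]$, and $[x]$ is the set of inputs that receive the same prediction as $x$. Their confidence intervals for $\mu(X)$ come from Chebyshev's inequality.

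It may seem that nothing more can be said, since the law of a pair is only a second moment of the conditional distribution. However, conditional distributions are also nonnegative. Zheng and Zhou (2026) showed that this can be decisive: an infinite exchangeable sequence with one Gaussian pair is Gaussian. The present paper shows that the phenomenon is mainly a matter of tails, and does not need Gaussianity. The contributions are the following:

- Eq. (1) is strengthened to an identity of distributions for models with additive noise, under tail conditions on the model alone (Thm. 2.3). This gives exact confidence sets for $\mu(X)$, and the noise law at almost every individual input.
- The hypotheses are shown to be sharp, through four equivalences (Cor. 2.7). Beyond these thresholds, even the third moment of $\mu(X)$ can be undetermined.
- The same threshold is established for exponential-family outputs (Appendix B).

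Unlike Eq. (1), these results restrict the form of the model's output. The example of Section 4.1 shows that some restriction is unavoidable.

## 2. Methodology

### 2.1. Formalization

Let $Y_1,Y_2\in\mathbb R$ be independent given $X$, with common law $p(\cdot\mid X)$. One class $[x]$ is fixed throughout, and $\mathbb E$ and $\mathbb P$ refer to $X\sim p(X\mid[x])$. A *data distribution* is then an arbitrary random probability measure $P=p(\cdot\mid X)$. All proofs for this section are deferred to Appendix A.

**Definition 2.1.** The model is *additive* at $x$ if $p_\theta(\cdot,\cdot\mid x)$ is the law of
$$(\Theta+N_1,\ \Theta+N_2),$$
where $\Theta\sim\pi$ and $N_1,N_2\sim\nu$ are independent, $\pi$ and $\nu$ have finite variance, and $\nu$ has mean zero.

Both $\pi$ and $\nu$ are outputs of the model and may vary freely with $x$. Note that $\operatorname{cov}_\theta(x)$ is the variance of $\pi$. Write
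$$M(z)=\int e^{zy}\,\nu(dy).$$
The noise is called *light* if $M(s)<\infty$ for every real $s$.

### 2.2. Calibration

**Definition 2.2.** The model is *calibrated on pairs* if
$$p_\theta(\cdot,\cdot\mid x)=\mathbb E[P\otimes P]. \tag{2}$$
It is *rigid* if all data distributions satisfying Eq. (2) give $P$ the same law. It is *ambiguous* if two of them give $\mu(X)$ different laws.

Eq. (2) is the hypothesis under which Eq. (1) was proved. It concerns only the observable pair. On its face, it allows the shape and spread of $p(\cdot\mid X)$ to vary within the class, and to depend on $\mu(X)$.

### 2.3. Epistemic Uncertainty

A *gauge* is a convex function $K:[0,\infty)\to[0,\infty)$ with $K(0)=0$. It is *divergent* if
$$\int_1^\infty\frac{K(r)}{r^3}\,dr=\infty .$$
For instance, $K(r)=cr^2$ is divergent for every $c>0$.

Following C. M. Newman (1975), a light noise is said to be of *Lee–Yang type* if
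$$M(z)=e^{\beta z^2}\prod_j\Big(1+\frac{z^2}{t_j^2}\Big),\qquad \beta\ge0,\quad t_j>0,\quad \sum_jt_j^{-2}<\infty, \tag{3}$$
where the product may be empty. Gaussian and uniform laws are examples, and the class is closed under convolution.

**Theorem 2.3.** *Let the model be additive and calibrated on pairs. Suppose that either*

*(a) $\nu$ is light and $\int e^{K(|m|)}\pi(dm)<\infty$ for some divergent gauge $K$; or*

*(b) $\nu$ is of Lee–Yang type, and $\pi$ is arbitrary.*

*Then*
$$\mu(X)\sim\pi,\qquad\text{and}\qquad p(\cdot\mid X)=\nu\big(\cdot-\mu(X)\big)\ \text{ almost surely.}$$
*In particular, the model is rigid.*

Case (a) covers every light noise, however skewed or multimodal, together with every sub-Gaussian $\pi$. Taking variances recovers Eq. (1). The theorem also immediately replaces Chebyshev's inequality by an equality, and the class average of the aleatoric variance by a pointwise value.

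**Corollary 2.4.** *Under the hypotheses of Thm. 2.3, $\mathbb P[\mu(X)\in S]=\pi(S)$ for every Borel set $S$. Moreover, if $\sigma^2_\theta(x)$ is the predicted variance of $Y_1$, then $\mathbb V[Y\mid X]=\sigma_\theta^2(x)-\operatorname{cov}_\theta(x)$ almost surely.*

The conclusion is stable under small calibration errors.

**Corollary 2.5.** *Fix an additive model satisfying (a) or (b). Let $P_n$ be data distributions such that $\mathbb E[P_n\otimes P_n]$ converges weakly to $p_\theta(\cdot,\cdot\mid x)$ and has bounded second moments. Then $P_n$ converges in law to $\nu(\cdot-\Theta)$, and the mean of $P_n$ converges in law to $\Theta\sim\pi$.*

### 2.4. Sharpness of the Hypotheses

There are three obstructions: slowly decaying noise, slowly decaying $\pi$, and zeros of $M$ off the imaginary axis.

**Theorem 2.6.** *An additive model is ambiguous in each of the following cases.*

*(i) $\pi$ is not a point mass, and $\nu$ has a density with $\varphi(y-h)\le C\varphi(y)$ for all $y$ and all $h\in[0,1]$ (or all $h\in[-1,0]$).*

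*(ii) $\pi$ has a density $w$ with $\int_{m_0}^\infty m^{-3}\log w(m)\,dm>-\infty$ for some $m_0\ge1$, and $\nu$ is the light noise with density*
$$\varphi_*(y)\propto\prod_{j\ge1}\frac{2+\cos(j^{-2/3}y)}{3}.$$

*(iii) $\nu$ is light with a log-concave density, $M(\zeta)=0$ for some $\zeta$ with $\operatorname{Re}\zeta\ne0$, and $\pi$ has a density $w(m)\ge ce^{-|\operatorname{Re}\zeta||m|}$ with $c>0$.*

*In each case, the two laws of $\mu(X)$ can be chosen to have different third moments, provided the model has finite third moments.*

Together, the two theorems give exact criteria.

**Corollary 2.7.**

1. *Let $K$ be a gauge. All additive models with light noise and $\int e^{K(|m|)}\pi(dm)<\infty$ are rigid if and only if $K$ is divergent.*
2. *Let $\nu$ have a log-concave density, and let $\pi$ be sub-Gaussian and not a point mass. The model is rigid if and only if $\nu$ is light.*
3. *Let $\nu$ have a log-concave density, with $\int e^{|y|^{1+\delta}}\nu(dy)<\infty$ for some $\delta>0$. The model is rigid for every $\pi$ if and only if all zeros of $M$ are purely imaginary.*
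4. *Let $\nu$ have density proportional to $e^{-|y|^\alpha}$, $\alpha>0$. The model is rigid for every $\pi$ if and only if $\alpha$ is an even integer.*

### 2.5. Training the Model

An additive model with noise density $\varphi$ can be fitted to triplets $(x,y_1,y_2)$ with the loss
$$-\log\int\varphi(y_1-m)\varphi(y_2-m)\,\pi(dm).$$
Feeding $y_1$ back to the model amounts to reweighting $\pi$ by $\varphi(y_1-m)$. If the network outputs finite Gaussian mixtures for both $\pi$ and $\nu$, the loss has a closed form and condition (a) holds for all values of the weights.

## 3. Related Work

### 3.1. Higher-Order Calibration and Mixtures

The conclusion of Thm. 2.3 is *higher-order calibration* in the sense of Ahdritz et al. (2025). For finite label sets, they approach it at rate $k^{-1/2}$ with $k$ labels per input. Ciosek et al. (2026) study the estimation of the two-moment calibration error for binary labels.

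Kotlarski (1967) identifies the components of $(\Theta+N_1,\Theta+N_2)$ from the law of the pair, assuming that they are independent in the data. In Thm. 2.3, that independence is a conclusion. Vandermeulen and Scott (2019) show that pairs determine finite mixtures whose components are jointly irreducible. No such separation is assumed here.

### 3.2. Connection to Zheng and Zhou (2026)

M. Newman (2026a) conjectured that one Gaussian pair forces an infinite exchangeable sequence to be Gaussian, and proved this for four coordinates. He later gave conditions under which three or four coordinates determine more general mixtures (M. Newman, 2026b). The word "rigid" comes from this line of work.

The closest earlier result is the proof of that conjecture by Zheng and Zhou (2026). It is the case of Thm. 2.3 in which $\pi$ and $\nu$ are Gaussian, and their argument also handles Gaussian $\nu$ with any $\pi$. They restrict the law of $Y_1-Y_2$ to an event and apply Hardy's uncertainty principle. The restriction to an event is borrowed here.

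For case (b), it is combined with an idea of Jaming, Matolcsi and Révész (2009, Thm. 3.2). They divide out real Fourier zeros to find compactly supported extremal positive, positive definite functions. Case (a) uses the joint law of the pair, and not only the difference. This allows an arbitrary light noise to be divided out, wherever its zeros lie.

### 3.3. Connection to Classical Uniqueness Problems

Divergence of $K$ is a quasi-analyticity condition of the kind found by Täcklind (1936) for the heat equation. Lemma A.1 belongs to that tradition, and no novelty is claimed for it. The condition on $w$ in Thm. 2.6(ii) resembles Krein's condition in the moment problem, and the use of an outer function is taken from that setting (see Lin, 1997). The additional difficulty is to preserve the quadratic constraint (2) exactly, which is done in Lemma A.4.

## 4. Validation

The results are illustrated on examples that can be checked in closed form.

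### 4.1. Laplace Noise

Let $\varphi(y)=e^{-|y|}/2$ and $h=\log2$, and let $\pi$ be uniform on $\{0,h\}$. The function
$$P_t=(1-t)\,\varphi+t\,\varphi(\cdot-h)$$
is a probability density for every $t\in[-1,2]$, with mean $th$. Eq. (2) holds whenever $t$ is random with mean $1/2$ and variance $1/4$.

The model suggests $t\in\{0,1\}$, so that the error on the mean always has size $\sqrt{\operatorname{cov}_\theta}$. It is equally well calibrated when $t=-1,\frac12,2$ with probabilities $\frac1{18},\frac89,\frac1{18}$. The error then has size $3\sqrt{\operatorname{cov}_\theta}$ with probability $1/9$, which attains Chebyshev's bound. By Thm. 2.3, this cannot happen with any light noise.

### 4.2. Power Losses

For the noise $e^{-|y|^\alpha}$ associated with the loss $|y-\hat y|^\alpha$, the results read as follows.

| Exponent | Rigid for nondegenerate sub-Gaussian $\pi$ | Rigid for every $\pi$ |
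|---|---|---|
| $0<\alpha\le1$ | never | no |
| $\alpha>1$, not an even integer | always | no |
| $\alpha=2,4,6,\dots$ | always | yes |

### 4.3. The Tail Threshold

Let $\pi$ have density proportional to $\exp\big(-m^2/\log^q(e+|m|)\big)$. For $q\le1$, the model is rigid with every light noise, by Thm. 2.3(a) with $K(r)=\frac12\int_0^r t\,dt/\log(e+t)$. For $q>1$, it is ambiguous with the noise $\varphi_*$, by Thm. 2.6(ii).

## 5. Conclusion

For additive models with light tails, calibration on pairs certifies the whole epistemic distribution and the noise law at almost every input (Thm. 2.3). The tail conditions are sharp in the senses of Cor. 2.7.

The theorem also shows that exact calibration is a strong property. If the noise varies within a class, none of these models can be calibrated there, so the misspecification is always visible in the law of the pairs. Two questions are not settled here: a criterion for every individual couple $(\pi,\nu)$, and a rate in Cor. 2.5.

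## A. Proofs of the theorems

Positive constants $c,C$ may change from line to line. Write $M_P(z)=\int e^{zy}P(dy)$. Four classical facts are used.

**(F1)** A bounded holomorphic function $h\not\equiv0$ on the upper half-plane has nontangential limits almost everywhere, and $\int\log|h(t)|\,dt/(1+t^2)>-\infty$. Conversely, any measurable $v:\mathbb R\to[0,1]$ with $\int\log v(t)\,dt/(1+t^2)>-\infty$ is the boundary modulus of a holomorphic function bounded by 1 (Garnett, 2007, Ch. II).

**(F2)** If $\Phi,\Psi$ are entire and $O(e^{C|z|^2})$, $\Psi(0)=1$, and $\Phi/\Psi$ is entire, then $\Phi/\Psi=O(e^{C'|z|^2})$. Indeed, Jensen's formula bounds the circular means of $\log^-|\Psi|$ by those of $\log^+|\Psi|$. The means of $\log^+|\Phi/\Psi|$ on $|z|=r$ are thus $O(r^2)$, and Poisson's inequality concludes.

**(F3)** If the moment generating function of a centered law is entire of finite order, with only purely imaginary zeros, then it has the form (3) (Goldberg and Ostrovskii, 1974).

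**(F4)** For $\alpha>1$, the entire function $z\mapsto\int e^{izy-|y|^\alpha}dy$ has no nonreal zero if and only if $\alpha$ is an even integer (Pólya, 1923).

### A.1. Rigidity

A divergent gauge satisfies $K(r)/r\to\infty$. Its conjugate $K^*(s)=\sup_{r\ge0}(sr-K(r))$ is therefore finite and nonnegative for $s\ge0$, and $K(r)=\sup_{s\ge0}(sr-K^*(s))$.

**Lemma A.1.** *Let $K$ be a divergent gauge. If $B$ is entire, bounded on $\mathbb R$, and $|B(z)|\le Ce^{K^*(|\operatorname{Re}z|)}$, then $B$ is constant.*

*Proof.* Take $C$ large enough that $|B|\le C$ on both axes. For $\omega\in\{1,i,-1,-i\}$, the function
$$T_\omega(u)=\int_0^{\omega\infty}B(z)e^{-uz}\,dz$$
is holomorphic on $\{\operatorname{Re}(\omega u)>0\}$, with $|T_\omega(u)|\le C/\operatorname{Re}(\omega u)$.

Let $h=T_1-T_{-i}$ on the open first quadrant. For any $s\ge0$, $B$ is bounded on the strip $0\le\operatorname{Re}z\le s$, so Cauchy's theorem gives
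$$h(u)=\int_s^\infty B(z)e^{-uz}\,dz-\int_s^{s-i\infty}B(z)e^{-uz}\,dz.$$
For $u=r+i\tau$ with $r,\tau\ge1$, it follows that
$$|h(u)|\le \frac{Ce^{-rs}}r+\frac{Ce^{K^*(s)-rs}}\tau\le2Ce^{K^*(s)-rs}.$$
Minimizing over $s$ yields $|h(r+i\tau)|\le2Ce^{-K(r)}$.

Hence $t\mapsto h(1+i+\sqrt t)$ is bounded and holomorphic on the upper half-plane, and has modulus at most $2Ce^{-K(\sqrt t)}$ for $t>0$. Divergence of $K$ means that $\int_1^\infty K(\sqrt t)\,t^{-2}dt=\infty$. By (F1), $h\equiv0$.

Applying this also to $B(-z)$, $\overline{B(\bar z)}$ and $\overline{B(-\bar z)}$ covers the other three quadrants. The four functions $T_\omega$ thus define one holomorphic function $T$ on $\mathbb C\setminus\{0\}$, with $|uT(u)|\le\sqrt2\,C$. By Liouville's theorem, $uT(u)$ is constant. By uniqueness of Laplace transforms, $B$ is constant on $(0,\infty)$, hence everywhere. ∎

**Lemma A.2.** *Let $\rho$ be a positive measure with $\int e^{K(|m|)}\rho(dm)<\infty$ for a divergent gauge $K$, and let $L(z)=\int e^{zm}\rho(dm)$. Let $F$ be a random entire function that is almost surely nonnegative on $\mathbb R$ and not identically zero. Suppose that*
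$$\mathbb E[F(s)F(t)]=L(s+t)\quad(s,t\in\mathbb R),\qquad \mathbb E|F(z)|^2\le L(2\operatorname{Re}z)\quad(z\in\mathbb C).$$
*Then, almost surely, $F(z)=F(0)e^{mz}$ for a random real $m$.*

*Proof.* Fix $a\in\mathbb R$ and an event $A$, and set
$$B(z)=\mathbb E\big[\mathbf 1_A\,F(a+z/4)\,F(a-z/4)\big].$$
The supremum of $|F|^2$ on a disc is integrable, by the mean value inequality on a larger disc. So $B$ is entire. Since $F\ge0$ on $\mathbb R$, one has $0\le B\le L(2a)$ there. With $s=\operatorname{Re}z$,
$$\begin{aligned}
|B(z)|&\le\big(L(2a+s/2)\,L(2a-s/2)\big)^{1/2}&&\text{Cauchy–Schwarz}\\
&\le\int\big(e^{4|a||m|}+e^{|s||m|}\big)\rho(dm)&&e^{u+v}\le e^{2u}+e^{2v}\\
&\le C_a\,e^{K^*(|s|)}&&|s||m|\le K(|m|)+K^*(|s|).
\end{aligned}$$
By Lemma A.1, $B$ is constant. As $A$ is arbitrary,
$$F(a+t)F(a-t)=F(a)^2$$
holds almost surely for all rational $a,t$, and by continuity for all real $a,t$. A real zero of $F$ would then force $F\equiv0$. So $\log F$ is continuous and midpoint affine on $\mathbb R$, hence affine. ∎

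**Proof of Theorem 2.3(a).** Let $L(z)=\int e^{zm}\pi(dm)$. Since $\mathbb EM_P(n)=M(n)L(n)<\infty$ for every integer $n$, the function $M_P$ is almost surely entire. Eq. (2) gives
$$\mathbb E[M_P(z)M_P(z')]=M(z)M(z')L(z+z'),\qquad z,z'\in\mathbb C. \tag{4}$$

Set $F=M_P/M$. This function is meromorphic and positive on $\mathbb R$, with $F(0)=1$. Taking $z'=\bar z$ in Eq. (4) gives
$$\mathbb E|F(z)|^2=L(2\operatorname{Re}z)\qquad\text{whenever }M(z)\ne0.$$
By Tonelli's theorem, $|F|^2$ is almost surely integrable over every disc. This rules out poles, so $F$ is entire. At the zeros of $M$, Fatou's lemma gives $\mathbb E|F(z)|^2\le L(2\operatorname{Re}z)$.

By Eq. (4), Lemma A.2 applies with $\rho=\pi$. Thus $M_P(z)=e^{mz}M(z)$, that is, $P=\nu(\cdot-m)$. Since $\nu$ is centered, $m=\mu(X)$. Finally $\mathbb Ee^{s\mu(X)}=\mathbb EF(s)=L(s)$ for all real $s$, so $\mu(X)\sim\pi$. ∎

**Proof of Theorem 2.3(b).** Here $M$ is even, real on both axes, and $O(e^{C|z|^2})$. By Eq. (2), $Y_1-Y_2$ has the law of $N_1-N_2$. Hence $\mathbb E[M_P(s)M_P(-s)]=M(s)^2<\infty$ for real $s$, and $M_P$ is almost surely entire. For an event $A$, let
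$$\Phi(z)=\mathbb E[\mathbf 1_AM_P(z)M_P(-z)],\qquad B=\Phi/M^2 .$$
The function $\Phi$ is entire, and for real $s,t$,
$$|\Phi(s+it)|\le M(s)^2,\qquad 0\le\Phi(it)=\mathbb E\big[\mathbf 1_A|M_P(it)|^2\big]\le M(it)^2 .$$
All zeros of $M$ are imaginary, so the second bound shows that $B$ has no poles and that $0\le B(it)\le1$. By (F2), $|B(z)|\le Ce^{C|z|^2}$.

If $|t|\le|s|/2$, then
$$\Big|1+\frac{(s+it)^2}{t_j^2}\Big|\ge\Big(1+\frac{s^2}{t_j^2}\Big)\Big(1-\frac{t^2}{t_j^2+s^2}\Big)\ge\Big(1+\frac{s^2}{t_j^2}\Big)e^{-2t^2/t_j^2}.$$
In this region, therefore, $|M(s+it)|\ge M(s)e^{-Ct^2}$ and $|B(s+it)|\le e^{2Ct^2}$. Outside it, $|s+it|^2\le5t^2$. So $|B(s+it)|\le Ce^{Ct^2}$ everywhere. Lemma A.1, applied to $B(iz)$ with a quadratic gauge, gives $B\equiv B(0)=\mathbb P(A)$. As $A$ is arbitrary, almost surely
$$M_P(z)M_P(-z)=M(z)^2\qquad\text{for all }z. \tag{5}$$

Let $G(z)=e^{-\mu(X)z}M_P(z)$. By Jensen's inequality $G\ge1$ on $\mathbb R$, so Eq. (5) gives $|G(s+it)|\le G(s)\le M(s)^2$. The zeros of $G$ are imaginary by Eq. (5). Those at $it$ and $-it$ have equal multiplicity, because $G$ is real on $\mathbb R$. Hence $G$ and $M$ have the same zeros, with multiplicity.

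By (F2) and Hadamard's theorem, $G/M=e^{az+bz^2}$. Centering gives $a=0$, and Eq. (5) gives $b=0$. Thus $P=\nu(\cdot-\mu(X))$.

The first marginal of Eq. (2) now reads $M(it)\,\mathbb Ee^{it\mu(X)}=M(it)\int e^{itm}\pi(dm)$. The zeros of $M$ are isolated, so $\mu(X)\sim\pi$. ∎

**Proof of Corollary 2.5.** The measures $\mathbb EP_n$ are tight, so the laws of $P_n$ are tight on the space of probability measures. The map $P\mapsto P\otimes P$ is weakly continuous, so every subsequential limit satisfies Eq. (2). Thm. 2.3 identifies this limit.

For the means, clip $y$ to $[-R,R]$. The clipped mean is a continuous function of $P$. It differs from the mean of $P_n$ by at most $\mathbb E\int y^2P_n(dy)/R$ in expectation. Let $n\to\infty$ and then $R\to\infty$. ∎

### A.2. Ambiguity

In the next two lemmas, densities and integrals in $y$ refer to a fixed $\sigma$-finite measure on $\mathbb R$. All families of functions are jointly measurable. Define
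$$\Delta(f,g)=\int f\int yg-\int g\int yf .$$

**Lemma A.3.** *Suppose that the model's pair law can be written as*
$$\int P\otimes P\,\Lambda_0(dP)+\int(f_\omega\otimes f_\omega+g_\omega\otimes g_\omega)\,\gamma(d\omega),$$
*where $\Lambda_0,\gamma$ are finite positive measures, $0<\int(1+|y|)f_\omega<\infty$, and $|g_\omega|\le f_\omega/4$. If $\Delta(f_\omega,g_\omega)\neq0$ on a set of positive $\gamma$-measure, then the model is ambiguous. Moreover, the two laws of $\mu(X)$ differ by a compactly supported signed measure with nonzero third moment.*

*Proof.* Let $\xi$ equal $-1/2$ with probability $4/5$ and $2$ with probability $1/5$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. For $|t|\le2$ one has $f_\omega+tg_\omega\ge f_\omega/2$. Set
$$Z_\omega(t)=\int(f_\omega+tg_\omega),\qquad a_\omega(t)=\int y\,(f_\omega+tg_\omega).$$

Add to $\Lambda_0$ the densities $(f_\omega+\xi g_\omega)/Z_\omega(\xi)$, with weight $Z_\omega(\xi)^2$ times the product of $\gamma$ and the law of $\xi$. The terms linear in $\xi$ average to zero, so the resulting measure has the required pair law. In particular it has total mass one, and is a data distribution satisfying Eq. (2).

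Choose a set $E$ with $\gamma(E)>0$ on which $\Delta(f_\omega,g_\omega)$ has a fixed strict sign, and on which $\int(1+|y|)f_\omega$ and $1/\int f_\omega$ are bounded. Replacing $\xi$ by $-\xi$ for $\omega\in E$ gives a second data distribution satisfying Eq. (2). The two laws of $\mu(X)$ differ by a compactly supported measure, whose third moment is
$$\int_E\mathbb E[\psi_\omega(\xi)-\psi_\omega(-\xi)]\,\gamma(d\omega),\qquad \psi_\omega=a_\omega^3/Z_\omega .$$

The functional $\psi\mapsto\mathbb E[\psi(\xi)-\psi(-\xi)]$ uses four points, vanishes on quadratics and equals 3 on $t^3$. It is therefore three times a third divided difference, and equals $\psi'''(t_*)/2$ for some $t_*\in[-2,2]$. Direct differentiation gives
$$\psi_\omega'''=6\,\Delta(f_\omega,g_\omega)^3/Z_\omega^4 .$$
The integrand thus has a fixed strict sign on $E$, and the integral is nonzero. ∎

**Lemma A.4.** *Let $(\varphi_m)_{m>m_0}$ be nonnegative functions. Let $w>0$ almost everywhere on $(m_0,\infty)$, with $\int_{m_0}^\infty w\le1$. Let $b$ be real with $|b|\le w$, and suppose that the integrals*
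$$G_m(y)=\int_m^\infty b(u)\varphi_u(y)\,du$$
*converge absolutely for $m\ge m_0$ and satisfy $|G_m|\le\varphi_m$ for $m>m_0$. Then*
$$\int_{m_0}^\infty\varphi_m\otimes\varphi_m\,w(m)\,dm=\int_{m_0}^\infty(f_m\otimes f_m+g_m\otimes g_m)\,w(m)\,dm,$$
*where $\varphi_m/2\le f_m\le2\varphi_m$, $|g_m|\le f_m/4$, and $\Delta(f_m,g_m)$ is a positive multiple of $\Delta(\varphi_m,G_m)$.*

*Proof.* Let $v=1/36$, $W(m)=\int_{m_0}^mw$ and $c_m=vW(m)b(m)/w(m)$, so that $|c_m|\le v$. Set
$$f_m=\varphi_m-c_mG_m,\qquad g_m=\sqrt{v-c_m^2}\;G_m .$$
Then $|f_m-\varphi_m|\le\varphi_m/36$ and $|g_m|\le\varphi_m/6$, which gives the stated bounds. The claim on $\Delta$ holds because $\Delta$ is bilinear and alternating. Dropping the index $m$,
$$\begin{aligned}
w\,(f\otimes f+g\otimes g-\varphi\otimes\varphi)&=v\big[w\,G\otimes G-Wb\,(\varphi\otimes G+G\otimes\varphi)\big]&&\text{def. of }c_m\\
&=v\,\partial_m\big[W\,G\otimes G\big]&&W'=w,\ \ \partial_mG=-b\varphi .
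\end{aligned}$$
The right side integrates to zero at every $(y_1,y_2)$, since $W(m_0)=0$ and $G_m(y)\to0$ as $m\to\infty$. ∎

Dividing $b$ by a constant, it is enough to check $|b|\le Cw$ and $|G_m|\le C\varphi_m$.

**Proof of Theorem 2.6.** Write $\varphi_m=\varphi(\cdot-m)$. In each case Lemma A.3 is applied, which also gives the claim on third moments.

*Case (i).* By reflection, assume the bound holds for $h\in[0,1]$. Choose disjoint compact intervals $I$ and $I'$ of positive $\pi$-mass, with $I$ to the left of $I'$. Iterating the bound gives $\varphi_{m'}\le C\varphi_m$ for $(m,m')\in I\times I'$, with $C\ge1$. Take
$$\gamma=\pi|_I\otimes\pi|_{I'},\qquad f=\varphi_m,\qquad g=\varphi_{m'}/(4C).$$
This uses the fraction $\pi(I')$ of the mixture over $I$, and the fraction $\pi(I)/(4C)^2$ of the mixture over $I'$. The remainder defines $\Lambda_0$. Finally, $\Delta(f,g)=(m'-m)/(4C)>0$.

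*Reduction for (ii) and (iii).* It suffices to find $b$, not almost everywhere zero, that satisfies the hypotheses of Lemma A.4. Indeed,
$$\Delta(\varphi_m,G_m)=\int_m^\infty(u-m)\,b(u)\,du$$
has second derivative $b$ almost everywhere, so it is nonzero on some interval. Lemma A.3 then applies with $\gamma=\pi|_{(m_0,\infty)}$, and with $\Lambda_0$ given by the rest of $\pi$.

*Case (ii).* The product defining $\varphi_*$ converges to an even entire function, positive on $\mathbb R$. On $\mathbb R$ each factor is at most 1, and $(2+\cos t)/3\le e^{-t^2/9}$ for $|t|\le1$. Keeping the factors with $j\ge|y|^{3/2}$ gives $\varphi_*(y)\le Ce^{-c|y|^{3/2}}$. So the noise is centered and light.

For real $t,\tau$ one has $2+\cos(t+i\tau)=2+\cos t\cosh\tau-i\sin t\sinh\tau$ and $2+\cos t\ge1$. Hence
$$|2+\cos(t+i\tau)|\le(2+\cos t)\,e^{C\min(|\tau|,\tau^2)}.$$
Since $\sum_j\min(|\tau|j^{-2/3},\tau^2j^{-4/3})\le C|\tau|^{3/2}$, it follows that
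$$|\varphi_*(y+i\tau)|\le\varphi_*(y)\,e^{C|\tau|^{3/2}}. \tag{6}$$

By the hypothesis on $w$ and (F1), there is a holomorphic function $H$ on the upper half-plane with $|H|\le1$, whose boundary modulus is $\min(1,w(m_0+\sqrt t))$ for $t>0$ and 1 for $t<0$. On the quadrant $\{\operatorname{Re}u>m_0,\ \operatorname{Im}u>0\}$, define
$$h(u)=H\big((u-m_0)^2\big)\exp\Big(-\big(e^{-i\pi/4}(u-m_0)\big)^{7/4}\Big). \tag{7}$$
The power has argument at most $7\pi/16$ in absolute value, so $|h(u)|\le e^{-c|u-m_0|^{7/4}}$. The boundary values on $(m_0,\infty)$ satisfy $0<|h|\le w$ almost everywhere. Replacing $h$ by $ih$ if necessary, $b=\operatorname{Re}h$ is not almost everywhere zero.

For $m>m_0$ and $\delta>0$, rotating the contour gives
$$\int_m^\infty h(u+i\delta)\varphi_*(y-u)\,du=i\int_0^\infty h(m+i\tau+i\delta)\,\varphi_*(y-m-i\tau)\,d\tau .$$
The arcs at infinity contribute nothing, by Eq. (6) and the decay of $h$. By Eq. (6) again, the right side has modulus at most
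$$\varphi_*(y-m)\int_0^\infty e^{-c\tau^{7/4}+C\tau^{3/2}}d\tau .$$
Letting $\delta\to0$ by dominated convergence and taking real parts gives $|G_m|\le C\varphi_m$.

*Case (iii).* By reflection, assume $\lambda=\operatorname{Re}\zeta>0$. Take $m_0=0$ and $b(u)=\operatorname{Re}e^{-\zeta u}$, so that $|b|\le Cw$. Then $G_m(y)=\operatorname{Re}\big[e^{-\zeta m}J(y-m)\big]$, where
$$J(s)=\int_0^\infty e^{-\zeta t}\varphi(s-t)\,dt=-\int_0^\infty e^{\zeta t}\varphi(s+t)\,dt .$$
The two expressions agree because their difference is $e^{-\zeta s}M(\zeta)=0$.

Take $\varphi$ upper semicontinuous, with a mode $s_0$. For $s\le s_0$, the first expression gives $|J(s)|\le\varphi(s)/\lambda$. For $s\ge s_0$ and $t\ge0$, log-concavity gives $\varphi(s+t)\varphi(s_0)\le\varphi(s)\varphi(s_0+t)$. The second expression then gives
$$|J(s)|\le\frac{\varphi(s)}{\varphi(s_0)}\int_0^\infty e^{\lambda t}\varphi(s_0+t)\,dt\le C\varphi(s),$$
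because the noise is light. So $|G_m|\le C\varphi_m$ for all $m\ge0$. ∎

**Proof of Corollary 2.7.**

1. Sufficiency is Thm. 2.3(a). If $K$ is not divergent, the density $w\propto e^{-K(|m|)-|m|}$ satisfies both the moment condition and the hypothesis of Thm. 2.6(ii).
2. Sufficiency is Thm. 2.3(a). Conversely, suppose after reflection that $M(s)=\infty$ for some $s>0$. The log-concave function $e^{sy}\varphi(y)$ is not integrable at $+\infty$, so it is nondecreasing. Thus $\varphi(y-h)\le e^{sh}\varphi(y)$ for $h\ge0$, and Thm. 2.6(i) applies.
3. The moment condition makes $M$ entire of finite order. Sufficiency follows from (F3) and Thm. 2.3(b). Necessity follows from Thm. 2.6(iii), with $\pi$ a Laplace law.
4. For $\alpha>1$, combine part 3 with (F4). For $\alpha\le1$, the inequality $|y|^\alpha\le|y-h|^\alpha+|h|^\alpha$ shows that Thm. 2.6(i) applies. ∎

## B. Exponential-family outputs

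The same lemmas apply when the shared parameter tilts the noise instead of shifting it. Let $\nu$ be a probability measure with support $\mathbb R$, and set
$$\kappa(m)=\log\int e^{my}\nu(dy),\qquad \nu_m(dy)=e^{my-\kappa(m)}\nu(dy).$$
Consider the model $\int\nu_m\otimes\nu_m\,\pi(dm)$, where $\pi$ is a probability measure on $\{\kappa<\infty\}$. Let $\rho=e^{-2\kappa}\pi$.

**Theorem B.1.** *If $\int e^{K(|m|)}\rho(dm)<\infty$ for a divergent gauge $K$, then Eq. (2) implies $P=\nu_\Theta$ with $\Theta\sim\pi$. If $\nu$ is symmetric, the model is rigid for every $\pi$ if and only if*
$$\int_1^\infty\frac{\kappa(m)}{m^3}\,dm=\infty .$$

*Proof.* Write $e_z(m)=e^{zm}$ and, for a bounded interval $I$, let $t_I=\int_Ie_y\,\nu(dy)\in L^2(\rho)$. Eq. (2) says that
$$\mathbb E[P(I)P(I')]=\langle t_I,t_{I'}\rangle_{L^2(\rho)} .$$
Hence $t_I\mapsto P(I)$ extends to a linear isometry $U$ on the closed complex span $\mathcal H$ of the $t_I$.

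As an open interval $I$ shrinks to $y$, $t_I/\nu(I)\to e_y$ in $L^2(\rho)$. So $e_y\in\mathcal H$ and $Ue_y\ge0$. The map $z\mapsto e_z$ is entire with values in $L^2(\rho)$, so it takes all its values in $\mathcal H$.

The Taylor series of $z\mapsto Ue_z$ converges absolutely in $L^2(\mathbb P)$ at every radius. It therefore defines an almost surely entire function $F$, with $F(z)=Ue_z$ almost surely for each $z$. Integrating term by term gives $P(I)=\int_IF\,d\nu$ for all rational intervals, so $P=F\nu$.

Since $U$ is an isometry, Lemma A.2 applies and gives $F(y)=F(0)e^{\Theta y}$. Normalization forces $F(0)=e^{-\kappa(\Theta)}$. Then
$$\mathbb E\,e^{s\Theta-2\kappa(\Theta)}=\mathbb E[F(s)F(0)]=\int e^{sm}\rho(dm)$$
for all real $s$, so $\Theta\sim\pi$.

Now let $\nu$ be symmetric, so that $\kappa$ is even and nonnegative. Suppose the integral diverges. If $\kappa$ is infinite somewhere, every $\rho$ is finite with bounded support. Otherwise $K=\kappa$ is a divergent gauge and $\int e^\kappa d\rho\le1$. In both cases the first part applies.

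Suppose instead that the integral converges. Then $\kappa(m)=O(m^2)$ and, by convexity, $\kappa'(m)=O(m)$. Take $\pi(dm)=e^{-m}dm$ on $(0,\infty)$, and let $w=e^{-m-2\kappa(m)}$ and $\varphi_m(y)=e^{my}$. The model has density $\int\varphi_m\otimes\varphi_m\,w\,dm$ with respect to $\nu\otimes\nu$.

This $w$ satisfies the logarithmic condition of Thm. 2.6(ii) with $m_0=1$. Define $h$ and $b$ from Eq. (7) as before. The same rotation of the contour gives
$$|G_m(y)|\le e^{my}\int_0^\infty e^{-c\tau^{7/4}}d\tau ,$$
so Lemma A.4 applies. Finally,
$$e^{-\kappa(m)}\Delta(\varphi_m,G_m)=\int_m^\infty\big(\kappa'(u)-\kappa'(m)\big)e^{\kappa(u)}b(u)\,du .$$
The integral converges absolutely because $|b|\le w$ and $\kappa'(u)=O(u)$. Its derivative in $m$ is $-\kappa''(m)\int_m^\infty e^\kappa b$, which is not identically zero. By Lemma A.3, the model is ambiguous. ∎
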